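# A Short Proof of the Asymptotic Equivalence of Projection-Type Isotonic Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a function $M$ on a compact rectangle of $\mathbb{R}^d$ whose partial derivatives are bounded below by positive constants, and an estimator $\hat M_n$ such that $r_n(\hat M_n-M)$ is asymptotically equicontinuous for some $r_n\uparrow\infty$. Under two further conditions, a theorem of Daouia and Park states that every convex combination of the two monotone envelopes of $\hat M_n$ is uniformly within $o_p(1/r_n)$ of $\hat M_n$. We prove this theorem in a few lines from the mean value theorem and the triangle inequality. The proof needs neither of the further conditions, which concern the second derivatives of $M$ and an almost sure rate for $\hat M_n$. It also gives a finite-sample bound on any convex domain on which $M$ grows at least linearly between ordered points.

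*AMS 2000 subject classification:* 62G05; 62G20

*Key words:* isotonic estimation, monotone envelope, asymptotic equicontinuity, modulus of continuity.

## 1 Introduction

Let $\hat M_n$ be an estimator of a function $M:\mathbb{D}\to\mathbb{R}$, where $\mathbb{D}\subset\mathbb{R}^d$, and suppose that $M$ is isotonic, that is, nondecreasing for the componentwise order. When $\hat M_n$ lacks this property, it can be replaced by one of its envelopes

$$\hat M_n^u(x)=\sup_{x'\in\mathbb{D},\ x'\le x}\hat M_n(x'),\qquad \hat M_n^\ell(x)=\inf_{x'\in\mathbb{D},\ x'\ge x}\hat M_n(x'),\tag{1}$$

or by a convex combination $\hat M_n^\#$ of the two. Mukerjee and Stern (1994) used the average of the envelopes in kernel regression. The corrected estimator shares the limit distribution of $\hat M_n$ at the rate $r_n$ as soon as

$$r_n\sup_{x\in\mathbb{D}}|\hat M_n^\#(x)-\hat M_n(x)|\xrightarrow{p}0.\tag{2}$$

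Kochar, Mukerjee and Samaniego (2000) obtained such an equivalence for a strictly monotone mean residual life function. Daouia and Park (2013, Theorem 1) gave general conditions for (2) on a rectangle, recalled below as (C1)–(C4). Their argument interpolates $\hat M_n$ on a grid. The grid must be coarse enough for an almost sure error bound to force monotonicity, and fine enough for a second-order Taylor remainder to be negligible.

The closest work to ours, and the simplest earlier treatment of the general problem that we know, is that of Westling, van der Laan and Carone (2020). They studied least squares isotonization under a weaker, local form of equicontinuity, and their method adapts to the envelopes. It introduces the largest distance $\kappa_n$ over which $\hat M_n$ violates monotonicity and proceeds through three lemmas. These show that $\kappa_n=o_p(1/r_n)$, that the correction is bounded by the oscillation of $\hat M_n$ over distances up to $\kappa_n$, and that this oscillation is $o_p(1/r_n)$ when $M$ is Lipschitz.

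Limit theorems for suprema are also related; see Whitt (1980) for the running supremum, and Cárcamo, Cuevas and Rodríguez (2020) for general supremum functionals. The usual argument in that setting treats near-maximizers separately from the remaining points, and discards the latter by means of a global bound on the error.

In this note we prove (2) by one inequality, valid for all ordered pairs of points at once. Between two such points at distance $t$, the scaled error changes by at most $\varepsilon+(\varepsilon/\delta)t$, where $\varepsilon$ and $\delta$ come from equicontinuity. The scaled target gains at least $cr_nt$, where $c>0$ bounds its partial derivatives from below. The second slope eventually exceeds the first, so no scaled violation of monotonicity is larger than $\varepsilon$. There is then no need to approximate the estimator, to locate the violations, or to bound the error globally.

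The ingredients are classical. The linear bound on a modulus of continuity is standard in approximation theory (see, *e.g.*, DeVore and Lorentz 1993, Chapter 2), where it likewise removes the distinction between near and distant points, as in Popoviciu's (1935) estimate for Bernstein polynomials. The link between the envelopes and the largest violation of monotonicity is familiar from uniform isotonic approximation (Ubhaya 1974). As we recall it, the bound on $\kappa_n$ in Westling *et al.* (2020) also relies on subdividing a segment, and we claim no novelty for that device. Our contribution is to use it to bound the size of the violations directly, which makes the other steps unnecessary.

Section 2 contains the theorem and its complete proof. Section 3 records two by-products, which are proved in the Appendix. Section 4 concludes.

## 2 General results

In this section $\mathbb{D}=\prod_{j=1}^d[a_j,b_j]$ is a compact rectangle. We write $\|\cdot\|_d$ for the Euclidean norm and $\|\cdot\|_A$ for the supremum norm on a set $A$. Given positive numbers $r_n\uparrow\infty$, put

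$$\mathbb{Z}_n=r_n(\hat M_n-M),\qquad \omega_n(\delta)=\sup_{\substack{x,x'\in\mathbb{D}\\ \|x-x'\|_d<\delta}}|\mathbb{Z}_n(x)-\mathbb{Z}_n(x')|.$$

For sets that are not measurable, $\mathbb{P}$ denotes outer probability. If an envelope takes an infinite value, $\hat M_n^\#$ may be defined arbitrarily. We keep the labels that Daouia and Park gave to their conditions.

**Theorem 1.** *Suppose that*

*(C1) for each $i=1,\dots,d$, the partial derivative $\partial_iM$ exists on $\mathbb{D}$ and is bounded below by a constant $c_i>0$;*

*(C3) to each $\varepsilon>0$ there correspond $\delta>0$ and $n_0$ with $\mathbb{P}\{\omega_n(\delta)>\varepsilon\}<\varepsilon$ for all $n\ge n_0$.*

*Then $r_n\|\hat M_n^\#-\hat M_n\|_{\mathbb{D}}\xrightarrow{p}0$ for every convex combination $\hat M_n^\#$ of the envelopes (1).*

The original theorem has the same conclusion and two more hypotheses. Condition (C2) asks for continuous second partial derivatives of $M$. Condition (C4) asks that $\|\mathbb{Z}_n\|_{\mathbb{D}}=O_{a.s.}(s_n)$, with $s_n\uparrow\infty$, and that $r_n^{1/2}\delta_n\to0$ and $r_n\delta_n/s_n\to\infty$ for some $\delta_n\to0$. Theorem 1 therefore contains the original statement.

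**Proof.** Let $c=\min_ic_i$. For $x'\le x$ in $\mathbb{D}$, the mean value theorem, applied to one coordinate at a time, gives

$$M(x)-M(x')\ \ge\ c\sum_{i=1}^d(x_i-x_i')\ \ge\ c\,\|x-x'\|_d.\tag{3}$$

Fix $\varepsilon>0$, take $\delta$ and $n_0$ from (C3), and let $n\ge n_0$ be so large that $cr_n\ge\varepsilon/\delta$. We work on the event $\{\omega_n(\delta)\le\varepsilon\}$.

Let $x'\le x$ and $t=\|x-x'\|_d$. Cut the segment from $x'$ to $x$ into $1+\lfloor t/\delta\rfloor$ equal pieces. Each piece is shorter than $\delta$, so $\mathbb{Z}_n$ changes by at most $\varepsilon$ across it. Together with (3), this yields

$$\begin{aligned}r_n\{\hat M_n(x')-\hat M_n(x)\}&=\{\mathbb{Z}_n(x')-\mathbb{Z}_n(x)\}-r_n\{M(x)-M(x')\}\\&\le\varepsilon(1+t/\delta)-cr_nt\ \le\ \varepsilon.\end{aligned}\tag{4}$$

Taking the supremum in (4) over $x'$ for fixed $x$, and separately over $x$ for fixed $x'$, we obtain

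$$\hat M_n-\varepsilon/r_n\ \le\ \hat M_n^\ell\ \le\ \hat M_n\ \le\ \hat M_n^u\ \le\ \hat M_n+\varepsilon/r_n\quad\text{on }\mathbb{D}.\tag{5}$$

Since $\hat M_n^\#$ lies between the envelopes, it follows that for all large $n$,

$$\mathbb{P}\{r_n\|\hat M_n^\#-\hat M_n\|_{\mathbb{D}}>\varepsilon\}\le\mathbb{P}\{\omega_n(\delta)>\varepsilon\}<\varepsilon.$$

As $\varepsilon$ was arbitrary, the theorem follows. $\square$

## 3 Main applications

### 3.1 Estimation on convex domains

In their concluding section, Daouia and Park raise the question of domains other than rectangles, and mention closed convex sets. Once the growth bound (3) is available, the proof above needs only that $\mathbb{D}$ contain its segments. It also allows $\delta$ to be as small as $\varepsilon/(cr_n)$. With the same notation, this gives a bound for each sample size.

**Theorem 2.** *Let $\mathbb{D}\subset\mathbb{R}^d$ be convex, and suppose that for some $c>0$,*

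$$M(x)-M(x')\ge c\,\|x-x'\|_d\quad\text{for all }x'\le x\text{ in }\mathbb{D}.\tag{6}$$

*Let $\tilde M_n$ be any estimator satisfying $\hat M_n^\ell\le\tilde M_n\le\hat M_n^u$ on a nonempty set $\mathbb{D}_n\subset\mathbb{D}$. Then, for every $n$ and every $\varepsilon>0$,*

$$\mathbb{P}\{r_n\|\tilde M_n-\hat M_n\|_{\mathbb{D}_n}>\varepsilon\}\ \le\ \mathbb{P}\Big\{\omega_n\Big(\frac{\varepsilon}{cr_n}\Big)>\varepsilon\Big\}.\tag{7}$$

Condition (6) holds if $M$ is differentiable on an open set containing $\mathbb{D}$ and all its partial derivatives are at least $c$ on $\mathbb{D}$. To see this, apply the mean value theorem along the segment from $x'$ to $x$.

The right side of (7) tends to zero under (C3). It also does so under the weaker condition

$$\omega_n(a/r_n)\xrightarrow{p}0\quad\text{for every }a>0,\tag{8}$$

which Westling *et al.* (2020) introduced to cover kernel estimators. Taking $\mathbb{D}_n=\mathbb{D}$, we find that (6) and (8) imply (2) on any convex domain.

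### 3.2 Estimation by least squares on a grid

Let $\mathbb{D}_n\subset\mathbb{D}$ be finite and nonempty, and let $\hat M_n^{LS}$ minimize $\sum_{x\in\mathbb{D}_n}\{g(x)-\hat M_n(x)\}^2$ over the isotonic functions $g$ on $\mathbb{D}_n$. This estimator also lies between the envelopes, so Theorem 2 applies to it.

**Corollary 1.** *If $\mathbb{D}$ is convex and (6) and (8) hold, then $r_n\|\hat M_n^{LS}-\hat M_n\|_{\mathbb{D}_n}\xrightarrow{p}0$.*

This recovers the conclusion of Theorem 2 of Westling *et al.* (2020) at the grid points, without their Lipschitz condition. Their theorem also covers interpolation between the points of a fine grid, which we do not consider.

## 4 Concluding Remarks

On a rectangle, the equivalence (2) requires only (C1) and (C3). In the applications treated by Daouia and Park, the exponential inequalities and laws of the iterated logarithm that serve to verify (C4) are therefore no longer needed.

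Dispensing with interpolation also avoids a difficulty in the technical report version of their paper. The interpolant used there is affine on each cell, and matches the function at the lowest vertex and at the $d$ adjacent vertices. For $d\ge2$ it may jump downward between cells. For example, take $\hat M_n=M$ with $M(x)=x_1+x_2-x_1x_2/2$ on $[0,1]^2$ and $r_n=\sqrt n$, so that (C1)–(C4) hold. For a grid of mesh $\Delta\le1/2$, the interpolant along the diagonal has left limit $2\Delta$ and right limit $2\Delta-\Delta^2/2$ at the node $(\Delta,\Delta)$. It is thus not isotonic, and Lemma 1 of that report needs amending. Their theorem is correct as stated, as Section 2 shows.

All our results assume that $M$ grows at least linearly between ordered points. They say nothing about targets with flat parts.

## Appendix: proofs

**Proof of Theorem 2.** Put $\delta=\varepsilon/(cr_n)$ and suppose that $\omega_n(\delta)\le\varepsilon$. Let $x'\le x$ be points of $\mathbb{D}$ at distance $t$. By convexity, the points dividing their segment into $1+\lfloor t/\delta\rfloor$ equal pieces belong to $\mathbb{D}$, so $\mathbb{Z}_n(x')-\mathbb{Z}_n(x)\le\varepsilon(1+t/\delta)=\varepsilon+cr_nt$. With (6) this gives (4), and hence (5). Therefore $r_n\|\tilde M_n-\hat M_n\|_{\mathbb{D}_n}\le\varepsilon$ whenever $\omega_n(\delta)\le\varepsilon$, which proves (7). $\square$

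**Proof of Corollary 1.** The function $g=\min(\hat M_n^{LS},\hat M_n^u)$ is real-valued and isotonic on $\mathbb{D}_n$. Wherever it differs from $\hat M_n^{LS}$, we have $\hat M_n\le g<\hat M_n^{LS}$, so $g$ is strictly closer to $\hat M_n$ there. By minimality there is no such point, that is, $\hat M_n^{LS}\le\hat M_n^u$ on $\mathbb{D}_n$. The same argument with $\max(\hat M_n^{LS},\hat M_n^\ell)$ gives $\hat M_n^{LS}\ge\hat M_n^\ell$. The result now follows from (7) and from (8) with $a=\varepsilon/c$. $\square$
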